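# The Exact Cost of Recovering Single-Treatment Effects from Factorial Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial experiments promise the effects of $K$ treatments for the price of one trial. Duarte (2024) showed that, under interaction and unobserved confounding, they do not even identify single-treatment effects, in which one treatment is set and the others take their natural values. This paper determines how much of the promised saving any experiment can recover. When interactions have order at most $d$, we find the exact large-sample minimax risk for the $K$ single-treatment effects, over all estimators and all designs, including adaptive ones. As $K$ grows, the cost converges to that of $(2d-1)^2$ dedicated trials. Pairwise interactions therefore never cost more than nine trials, whatever the confounding and the number of treatments. An explicit design with $d$ arms attains this limit by randomizing a random subset of the treatments and leaving the rest alone. Once $2d-1\ge(\pi/2)\sqrt K$, no design improves on $K$ separate trials, even for monotone binary outcomes. If natural values can be recorded before they are overridden, the limit falls to $d^2$. We also give matching finite-sample rates when the order restriction holds only approximately, and show that a design which does not know $d$ loses a factor of order $\log K$.

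## 1 Introduction

The case for factorial experiments is economic. If $K$ treatments are randomized on the same units, each unit contributes to all $K$ comparisons (Fisher, 1935). But each comparison then describes a world in which the other treatments are also assigned by lottery. A decision maker who adopts one treatment faces a world in which physicians, firms or households go on choosing the others.

Duarte (2024) formalized this gap. With two treatments, factorial and observational data together do not identify the single-treatment effect, even under monotonicity. Identification returns if there is no interaction, if the outcome model is linear with constant coefficients, or if the second treatment is unconfounded. Otherwise he obtains bounds. A researcher who rejects those assumptions and needs point estimates seems to be left with one trial per treatment. This paper asks whether that expense is necessary.

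As an example, suppose a hospital network wants to evaluate 100 routine care decisions. Physicians make these decisions using information that is not recorded. Any two decisions may interact, in a way that varies across patients and is related to what the physicians know, but there are no three-way interactions. A full factorial experiment can then get the sign of an effect wrong. Consider instead this design.

- For eight patients in nine, select each decision with probability $1/4$ and settle it by a coin flip. Leave the unselected decisions to the physician.
- For one patient in nine, settle every decision by a coin flip.

For each decision, take $4/3$ of its estimated main effect in the first group and subtract $1/3$ of its estimated main effect in the second. The result is unbiased for the single-treatment effect. With nine times the sample of one dedicated trial, all 100 estimates have the worst-case precision of that trial. We prove that, in large samples, no design and no estimator can bring the factor nine below $8.76$. Our main theorem gives the corresponding exact factor for every number of treatments and every interaction order.

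Earlier work on separating single from joint interventions concerns identification. Jeunen et al. (2022) gave a non-identification result and restored identification with additive Gaussian noise. In such models, Elahi et al. (2024) showed that polylogarithmically many experiments suffice on graphs of bounded degree. Saengkyongam and Silva (2020) and Kekić et al. (2025) extrapolate in the opposite direction, from single to joint interventions. De la Cuesta et al. (2022) reweight factorial effects by the population distribution of the other treatments, which does not remove their confounding.

The design literature covers the special case in which nobody is naturally treated. Single-treatment effects are then the main effects of the baseline parameterization (Banerjee and Mukerjee, 2008; Mukerjee and Tang, 2012). They are also the business-as-usual effects for which Muralidharan et al. (2019) suggest leaving interaction cells empty. Shyamal et al. (2025) optimize randomization rates for learning an entire response surface of bounded order. To our knowledge, the dependence of the minimax cost on $K$ and $d$ was not known even in this special case.

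Several of our tools are borrowed. Cortez et al. (2022) used polynomial extrapolation in a treatment probability to handle network interference. Optimal extrapolation of a univariate regression goes back to Elfving (1952) and Hoel and Levine (1964). The scale $\sqrt K$ for bounded polynomials on the cube is familiar from Nisan and Szegedy (1994). The new step is an exact reduction of the confounded problem to a univariate one. It rests on a family of populations in which neither adaptivity, nor observational data, nor monotonicity gives any further advantage.

Section 2 characterizes the collections of trials that identify single-treatment effects. Section 3 derives the exact cost, the optimal designs and a sensitivity analysis. Section 4 gives numerical illustrations. Proofs are in the supplementary material.

## 2 Extrapolation problem

### 2.1 Setting

There are $K\ge2$ binary treatments and an outcome $Y\in[0,1]$. Units are independent draws from a population and do not interfere with one another. A *regime* is a vector $r\in\{0,1,*\}^K$. It sets treatment $k$ to $r_k$ for each $k$ in $S(r)=\{k:r_k\ne *\}$ and leaves the other treatments alone. A unit assigned to $r$ reveals its outcome $Y_r$ and the values of the treatments left alone. The values that the overridden treatments would have taken are not revealed.

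Write $\mu(r)=\mathbb E(Y_r)$. The *single-treatment effect* of treatment $j$ is
$$\tau_j=\mu(*,\dots,*,1,*,\dots,*)-\mu(*,\dots,*,0,*,\dots,*),$$
with the fixed entry in position $j$.

A function has *order $d$* if it is a sum of functions that each depend on at most $d$ coordinates. For $1\le d\le K$ we use two models.

**The large model $\mathcal M_d$** contains every population for which $\mu$ has order $d$. Confounding and heterogeneity are unrestricted. Treatments may cause one another: it suffices that $Y$ be a sum of terms, each with at most $d$ treatments among its ancestors. The model $\mathcal M_K$ imposes no restriction.

**The small model $\mathcal N_d$** uses Duarte's causal graph, in which treatments do not cause one another. A unit has natural treatment values $X\in\{0,1\}^K$ and a response function $a\mapsto Y_a$ on $\{0,1\}^K$, and the two may be dependent. Its outcome is $Y_r=Y_{a(r,X)}$, where $a(r,X)$ agrees with $r$ on $S(r)$ and with $X$ elsewhere. Each unit's response function must be $0$, $1$, or a product of at most $d$ treatments. In particular, outcomes are binary and monotone.

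Since $a_k(r,X)$ depends on $r$ only through $r_k$, we have $\mathcal N_d\subseteq\mathcal M_d$. The main results hold for every model between these two. The case $d=1$ corresponds to Duarte's additive separability.

### 2.2 Identifiability result

For $S\subseteq[K]=\{1,\dots,K\}$, *trial $S$* assigns the treatments in $S$ by independent fair coins and leaves the others alone. Trial $\emptyset$ is an observational study, and trial $[K]$ is the full factorial experiment. For $j\in S$, let $\Delta_j(S)$ be the difference in mean outcomes between the two levels of treatment $j$ in trial $S$. Thus $\tau_j=\Delta_j(\{j\})$.

**Theorem 2.1.** *Let $\mathcal N_d\subseteq\mathcal M\subseteq\mathcal M_d$. The distributions of the data from a collection $\mathcal S$ of trials identify $\tau_j$ in $\mathcal M$ if and only if there are numbers $\lambda_S$, indexed by the $S\in\mathcal S$ that contain $j$, such that*
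$$\sum_S\lambda_S=1,\qquad \sum_{S\supseteq U}\lambda_S=0\quad\text{for all }U\subseteq[K]\setminus\{j\}\text{ with }1\le|U|\le d-1.\tag{1}$$
*In that case $\tau_j=\sum_S\lambda_S\Delta_j(S)$.*

**Corollary 2.2.** *If $d\ge2$, identifying all $K$ single-treatment effects requires at least $K$ distinct nonempty trials.*

With $K=d=2$ and $\mathcal S=\{\emptyset,\{1,2\}\}$, Theorem 2.1 recovers Duarte's non-identification result for the average effect. The corollary shows that the number of distinct trials cannot be reduced. The number of units can be, as we show next.

## 3 The cost of extrapolation

### 3.1 Exact minimax risk

A *design* assigns regimes to $n$ units in sequence. Each assignment may depend on all earlier data and on an independent random seed. The minimax risk in a model $\mathcal M$ is
$$R_n(\mathcal M)=\inf_{\text{design},\ \hat\tau}\ \sup_{P\in\mathcal M}\ \max_{j}\ \mathbb E_P(\hat\tau_j-\tau_j)^2 .$$
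A balanced trial of one treatment has worst-case variance $1/n$. We therefore call $\lim_n nR_n$ the *cost*, measured in dedicated trials. Fisher's ideal is a cost of $1$, and separate trials cost $K$.

Define, with $q$ ranging over real polynomials,
$$V(K,d)=\max\bigl\{q(1)^2:\ \deg q\le d-1,\ \ s\,q(s)^2\le K\ \text{ for }s=1,\dots,K\bigr\}.\tag{2}$$
Its square root is the value of a linear program with $d$ variables and $2K$ constraints.

**Theorem 3.1 (Exact cost).** *Let $\mathcal N_d\subseteq\mathcal M\subseteq\mathcal M_d$. Then $R_n(\mathcal M)\le V(K,d)/n$ for every $n$, and*
$$\lim_{n\to\infty}nR_n(\mathcal M)=V(K,d).$$
*The upper bound is achieved by a non-adaptive design and an unbiased estimator. The limit is unchanged if the maximum over $j$ is replaced by the average, or if the observational distribution is known exactly.*

The designs that achieve this bound draw a random set $S$ for each unit and enroll the unit in trial $S$. We use two kinds of arm. In the *size-$s$ arm*, $S$ is uniform among the sets of size $s$, and we put $t=s/K$. In the *rate-$t$ arm*, each treatment enters $S$ independently with probability $t$. In both, a unit with regime $r$ yields the statistic
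$$D_j=\begin{cases}(2r_j-1)(2Y-1)/t,& j\in S,\\ 0,& j\notin S.\end{cases}$$
Its mean is a polynomial of degree at most $d-1$ in $s$ or in $t$. That polynomial equals $\tau_j$ at $s=1$, respectively at $t=0$.

Assign each unit independently to arm $\ell$ with probability $w_\ell$, and choose extrapolation weights $\lambda_\ell$. With $\ell(i)$ the arm of unit $i$, the estimator is
$$\hat\tau_j=\frac1n\sum_{i=1}^n\frac{\lambda_{\ell(i)}}{w_{\ell(i)}}\,D_j^{(i)}.\tag{3}$$
Small sets stay close to the natural world but inform few effects. Large sets inform many effects but require a longer extrapolation. The dual of the program (2) gives the optimal mixture of size arms.

### 3.2 Closed-form design and bounds

From now on $m=2d-1$. The *Chebyshev design* has $d$ rate arms, with
$$t_\ell=\sin^2\frac{(2\ell-1)\pi}{2m},\qquad w_\ell=\begin{cases}2/(m^2t_\ell),&\ell<d,\\ 1/m^2,&\ell=d,\end{cases}\qquad \lambda_\ell=(-1)^{\ell-1}m\,w_\ell\sqrt{t_\ell}.\tag{4}$$
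These quantities do not depend on $K$. The case $d=1$ is the full factorial experiment, and $d=2$ is the design in the introduction. Put
$$G(K,d)=K\sin^2\Bigl(\min\bigl\{m\arcsin K^{-1/2},\ \pi/2\bigr\}\Bigr).$$

**Theorem 3.2.** *Under the Chebyshev design, (3) is unbiased on $\mathcal M_d$ and has variance at most $(2d-1)^2/n$. Moreover,*
$$G(K,d)\le V(K,d)\le\min\{K,(2d-1)^2\}.\tag{5}$$
*In particular:*

1. *$m^2\{1-m^2/(3K)\}\le V(K,d)\le m^2$. Hence $V(K,d)/(2d-1)^2\to1$ whenever $d^2/K\to0$.*
2. *$V(K,d)=K$ if $2d-1\ge(\pi/2)\sqrt K$, and $V(K,d)<K$ if $2d-1<\sqrt K$.*
3. *For all $K$ and $d$, $V(K,d)\ge(4/\pi^2)\min\{K,m^2\}$.*

For fixed $d$, the model has of order $K^d$ interaction terms, all of which may be confounded. The cost nevertheless stays bounded as $K$ grows. On the other hand, ruling out all interactions above order about $(\pi/4)\sqrt K$ gives no saving at all.

Simultaneous inference is immediate. Under (4), each summand of (3) is at most $m/\sqrt{t_1}\le m^2$ in absolute value. With $L=\log(2K/\alpha)$, Bernstein's inequality shows that the intervals
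$$\hat\tau_j\pm\Bigl(m\sqrt{2L/n}+\frac{4m^2L}{3n}\Bigr)$$
cover all $K$ effects with probability at least $1-\alpha$. They remain useful when $K$ far exceeds $n$.

### 3.3 Known natural values

Sometimes the natural values are available. A physician may write down an order before the lottery overrides it. A program may be new, so that nobody receives it naturally.

Suppose that treatments do not cause one another, that $a\mapsto\mathbb E(Y_a\mid X=x)$ has order $d$ for each $x$, and that $X$ is seen before the regime is chosen. Let $R_n^{\rm rec}$ be the minimax risk in this problem.

**Theorem 3.3.** *We have*
$$\Bigl(\frac{1+\sqrt{G(K,d)}}2\Bigr)^2\le\liminf_{n\to\infty} nR_n^{\rm rec}\le\sup_n nR_n^{\rm rec}\le\min\Bigl\{d^2,\Bigl(\frac{1+\sqrt K}2\Bigr)^2\Bigr\}.$$
*The same bounds hold if it is known that $X=0$ for every unit.*

The two sides are asymptotic to $d^2$ when $d^2/K\to0$. They coincide when $2d-1\ge(\pi/2)\sqrt K$. In that range it is optimal to change one treatment at a time and share a control group, with the square-root allocation of Dunnett (1955). Table 1 collects these results.

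**Table 1.** Cost of all $K$ single-treatment effects, in dedicated trials.

| Interaction order | Natural values hidden | Natural values known |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$, $K\to\infty$ | $9$ | $4$ |
| $d^2/K\to0$ | $\sim(2d-1)^2$ | $\sim d^2$ |
| $2d-1\ge(\pi/2)\sqrt K$ | $K$ | $(1+\sqrt K)^2/4$ |

### 3.4 Sensitivity analysis

We return to hidden natural values. Duarte relaxes additivity by allowing a share $\theta$ of units to have interactions. The same idea applies at any order. For $\theta\in[0,1]$, let $\mathcal M_{d,\theta}$ contain the populations for which $0\le\mu-\mu_0\le\theta$ for some function $\mu_0$ of order $d$. This includes every population in which a share at most $\theta$ of the units is unrestricted and the rest belongs to $\mathcal M_d$.

**Theorem 3.4 (Finite samples and approximate order).** *For all $n$, $K$, $d$ and $\theta$,*
$$\frac1{384}\min\Bigl\{1,\frac Kn,\frac{d^2}n+\theta^2\Bigr\}\le R_n(\mathcal M_{d,\theta})\le25\min\Bigl\{1,\frac Kn,\frac{d^2}n+\theta^2\Bigr\}.$$
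*There is a design with $d$ rate arms, not depending on $\theta$, for which (3) has absolute bias at most $5\theta$ and variance at most $15d^2/n$.*

This covers standard outcome models that have interactions of every order on the probability scale.

**Corollary 3.5.** *Suppose that treatments do not cause one another, that a latent variable $W$ determines $X$, and that $Y$ is binary with*
$$\operatorname{logit}\Pr(Y_a=1\mid W)=\gamma_0(W)+\sum_{k=1}^K\gamma_k(W)a_k,\qquad\sum_{k=1}^K|\gamma_k(W)|\le B.$$
*For $n\ge2$ the minimax risk is at most $C_B(\log n)^2/n$, where $C_B$ depends only on $B$.*

A researcher may also want to collect the data once and report estimates for several values of $d$. Let $H_K=\sum_{s=1}^K1/s$. The *harmonic design* uses the size-$s$ arm with probability $1/(sH_K)$.

**Theorem 3.6 (Order unknown at the design stage).** *Under the harmonic design, for each $d$ there is an estimator that is unbiased on $\mathcal M_d$, with variance at most*
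$$H_K\min\{K,d^2\}/n\le(\pi^2/4)\,H_K\,V(K,d)/n .$$
*Conversely, for every design that draws regimes independently from a fixed distribution, there is a $d$ such that all estimators satisfy*
$$\liminf_{n\to\infty}\ n\sup_{P\in\mathcal N_d}\max_j\mathbb E_P(\hat\tau_j-\tau_j)^2\ge\tfrac3{256}\,V(K,d)\log_4K .$$

## 4 Numerical illustration

Let the natural values be independent fair coins. Let $z$ be the fraction of treatments $k\ne1$ with $a_k\neq X_k$, and suppose
$$\Pr(Y_a=1\mid X)=0.5+a_1(0.1-0.4z).$$
This population belongs to $\mathcal M_2$. Treatment 1 helps when the rest of care follows the physician's judgment, and $\tau_1=0.1$.

The full factorial main effect is $-0.1$. Reweighting by the population distribution of the other treatments changes nothing, because that distribution is uniform. In the rate-$t$ arm the main effect is $0.1-0.2t$. The Chebyshev estimator therefore has mean $\frac43(0.05)-\frac13(-0.1)=0.1$.

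For $d=2$ and $K$ divisible by four, the size arms $K/4$ and $K$ attain the lower bound in (5), so $V(K,2)=(3-4/K)^2$. Table 2 gives values from this formula and from (5).

**Table 2.** The cost $V(K,d)$. Intervals are the bounds (5), rounded outward.

| $K$ | $d=2$ | $d=3$ | $d=4$ | Separate trials |
|---|---|---|---|---|
| 4 | 4 | 4 | 4 | 4 |
| 8 | 6.25 | 8 | 8 | 8 |
| 20 | 7.84 | [16.3, 20] | 20 | 20 |
| 100 | 8.76 | [23.0, 25] | [41.6, 49] | 100 |
| 1000 | 8.98 | [24.8, 25] | [48.2, 49] | 1000 |

## 5 Discussion

The full factorial experiment fails for single-treatment effects because it never leaves a treatment alone. Once the number of overridden treatments is itself varied, the resulting bias can be extrapolated away. With many treatments and low-order interactions, most of Fisher's saving survives arbitrary confounding. With few treatments, or with interactions of order comparable to $\sqrt K$, little or none of it does. In the two-treatment setting of Duarte (2024), two separate trials are already asymptotically minimax.

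The results have limits. They guide new experiments and do not repair a full factorial experiment that has already been run. The costs are worst-case, so covariates or knowledge of which treatments interact may lower them. The exact constant is a large-sample statement, while the lower bound that is uniform in $n$ and $K$ is sharp up to an absolute factor. Finally, the program (2) determines the order at which separate trials become optimal, but our closed-form bounds locate it only within a factor of about $\pi/2$.

# Supplementary material

## A Preliminary results

### A.1 Main effects are polynomials

Let $\mathcal U_j$ be the family of subsets of $[K]\setminus\{j\}$ with at most $d-1$ elements.

**Lemma A.1.** *For every population in $\mathcal M_d$ there are numbers $c_{jU}$, $U\in\mathcal U_j$, with $c_{j\emptyset}=\tau_j$ and*
$$\Delta_j(S)=\sum_{U\in\mathcal U_j,\ U\subseteq S}c_{jU}\qquad\text{for all }S\ni j.$$

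*Proof.* Write $\mu=\sum_{|T|\le d}\mu_T$, where $\mu_T$ depends only on the coordinates in $T$. Terms with $j\notin T$ cancel in $\Delta_j(S)$. The contribution of a term with $j\in T$ depends on $S$ only through the indicators $1\{k\in S\}$ for $k\in T\setminus\{j\}$. It is therefore a multilinear polynomial in at most $d-1$ indicators. Sum over $T$, and take $S=\{j\}$ to find the constant term. ∎

In trial $S\ni j$, the mean of $(2r_j-1)(2Y-1)$ is $\Delta_j(S)$. Hence $\mathbb E(D_j)=\mathbb E\{\Delta_j(S)\mid j\in S\}$ in either kind of arm. By the lemma, this equals
$$\sum_{U\in\mathcal U_j}c_{jU}\binom{s-1}{|U|}\Big/\binom{K-1}{|U|}\quad\text{(size $s$)},\qquad\quad\sum_{U\in\mathcal U_j}c_{jU}\,t^{|U|}\quad\text{(rate $t$)}.\tag{6}$$
These polynomials have degree at most $d-1$ and equal $\tau_j$ at $s=1$ and $t=0$ respectively. Also $\mathbb E(D_j^2)\le1/t$.

Suppose a statistic has second moment at most $\sigma_\ell^2$ in arm $\ell$. The estimator (3) built from it has as its mean the $\lambda$-weighted sum of the arm means. Its variance is at most $n^{-1}\sum_\ell\lambda_\ell^2\sigma_\ell^2/w_\ell$, where arms with $\lambda_\ell=0$ are omitted. The allocation $w_\ell\propto|\lambda_\ell|\sigma_\ell$ gives
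$$n\operatorname{Var}(\hat\tau_j)\le\Bigl(\sum_\ell|\lambda_\ell|\sigma_\ell\Bigr)^2.\tag{7}$$

For nodes $0<t_1<\dots<t_d$, the *Lagrange weights* are $\lambda_\ell=\prod_{k\ne\ell}t_k/(t_k-t_\ell)$. They satisfy $\sum_\ell\lambda_\ell p(t_\ell)=p(0)$ whenever $\deg p\le d-1$, and $\lambda_\ell$ has sign $(-1)^{\ell-1}$.

### A.2 Chebyshev polynomials

Because $m=2d-1$ is odd, there are polynomials $f_d$ and $g_d$ of degree $d-1$ with
$$\sin m\varphi=f_d(\sin^2\varphi)\sin\varphi,\qquad\cos m\varphi=g_d(\sin^2\varphi)\cos\varphi.$$
They satisfy $f_d(0)=m$, $g_d(0)=1$, $|f_d|\le m$ on $[0,1]$, and
$$t f_d(t)^2+(1-t)g_d(t)^2=1.\tag{8}$$
It follows that $h_d(s)=f_d((s-1)/K)/m$ has degree $d-1$ and satisfies, for $s=1,\dots,K$,
$$h_d(1)=1,\qquad|h_d(s)|\le1,\qquad s\,h_d(s)^2\le1+K/m^2\le1+K/d^2.\tag{9}$$

### A.3 Least favorable populations

Fix a distribution for $X$, and functions $\psi_1(x,a),\dots,\psi_K(x,a)$ that have order $d$ in $a$ for each $x$.

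**Lemma A.2.** *For each $\eta\in(0,1)$ there are $\delta>0$, a function $\psi_0(a)$, and populations $P_\beta\in\mathcal N_d$ for $\beta\in[-\delta,\delta]^K$, in which $X$ has the given distribution and*
$$\mathbb E_\beta(2Y_a-1\mid X=x)=\psi_0(a)+\sum_{j=1}^K\beta_j\psi_j(x,a)\in[-\eta,\eta].$$

*Proof.* Put $a_T=\prod_{k\in T}a_k$ and expand $\psi_j(x,a)=\sum_{|T|\le d}\psi_{jT}(x)a_T$. Let $N$ be the number of nonempty sets $T$ with $|T|\le d$. Given $X=x$, let the response function be

- $a_T$, with probability $\eta/(4N)+\frac12\sum_j\beta_j\psi_{jT}(x)$, for each such $T$;
- the constant $1$, with probability $\frac12+\frac12\sum_j\beta_j\psi_{j\emptyset}(x)$;
- the constant $0$ otherwise.

The stated identity holds with $\psi_0(a)=\frac{\eta}{2N}\sum_{T\neq\emptyset}a_T\in[0,\eta/2]$. At $\beta=0$ all the listed probabilities are positive. For small $\delta$ they stay positive, and the conditional mean stays in $[-\eta,\eta]$. ∎

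Under regime $r$, let $o$ denote the observed part of $X$, that is, its coordinates outside $S(r)$. Define
$$\bar\psi_j(r,o)=\mathbb E\{\psi_j(X,a(r,X))\mid o\},$$
and define $\bar\psi_0$ in the same way. The law of $o$ does not depend on $\beta$. Given $o$, the sign $y=2Y-1$ has mean $M_\beta=\bar\psi_0+\sum_j\beta_j\bar\psi_j$, and $|M_\beta|\le\eta$.

The effect $\tau_j$ is affine in $\beta$. Writing $X^{j\leftarrow v}$ for $X$ with coordinate $j$ set to $v$,
$$\frac{\partial\tau_j}{\partial\beta_j}=\tfrac12\,\mathbb E\{\psi_j(X,X^{j\leftarrow1})-\psi_j(X,X^{j\leftarrow0})\}.\tag{10}$$

The next lemma applies the van Trees argument (Gill and Levit, 1995).

**Lemma A.3.** *Suppose that (10) equals $\kappa$ for every $j$. Suppose that a design, possibly adaptive, satisfies $\sum_j\mathbb E_\beta\,\bar\psi_j(r^{(i)},o^{(i)})^2\le J$ for every unit $i$ and every $\beta$. Then every estimator satisfies*
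$$\sup_\beta\frac1K\sum_j\mathbb E_\beta(\hat\tau_j-\tau_j)^2\ge\frac{K\kappa^2}{nJ/(1-\eta^2)+K\pi^2/\delta^2}.$$
*Consequently, over such designs, $n$ times the minimax risk in $\mathcal N_d$ has lower limit at least $K\kappa^2/J$.*

*Proof.* Include the random seed in the data, and assume without loss that $|\hat\tau_j|\le1$. The likelihood is a factor free of $\beta$ times $\prod_i(1+y^{(i)}M_\beta^{(i)})/2$. The score for $\beta_j$ is therefore
$$\sum_i \frac{y^{(i)}\bar\psi_j^{(i)}}{1+y^{(i)}M_\beta^{(i)}}.$$
Given the past, $r^{(i)}$ and $o^{(i)}$, the $i$th term has mean zero and variance $(\bar\psi_j^{(i)})^2/\{1-(M^{(i)}_\beta)^2\}$. So the variances of the $K$ scores sum to at most $nJ/(1-\eta^2)$.

Give the $\beta_j$ independent priors with density $\delta^{-1}\cos^2(\pi\beta_j/2\delta)$. Each has Fisher information $\pi^2/\delta^2$. Let $L_j$ be the derivative in $\beta_j$ of the log joint density of $\beta$ and the data. The scores have mean zero given $\beta$, so
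$$\sum_j\mathbb E(L_j^2)\le nJ/(1-\eta^2)+K\pi^2/\delta^2.$$
The prior density vanishes at $\pm\delta$, so integration by parts gives $\mathbb E\{(\hat\tau_j-\tau_j)L_j\}=\kappa$. Summing over $j$ and applying Cauchy–Schwarz,
$$K^2\kappa^2\le\sum_j\mathbb E(\hat\tau_j-\tau_j)^2\cdot\sum_j\mathbb E(L_j^2).$$
This proves the inequality. The number $\delta$ depends on neither $n$ nor the design. Let $n\to\infty$ and then $\eta\to0$. ∎

The following construction is where confounding enters. It turns any polynomial in the set of overridden treatments into a perturbation of the population.

**Lemma A.4.** *Let $X$ be uniform on $\{0,1\}^K$. Given numbers $b_U$ for $U\in\mathcal U_j$, put*
$$\psi_j(x,a)=2(a_j-x_j)\sum_{U\in\mathcal U_j}b_U\,2^{|U|}\prod_{k\in U}1\{a_k\ne x_k\}.$$
*Then $\psi_j$ has order $d$ in $a$, and (10) equals $b_\emptyset$. With $S=S(r)$,*
$$\bar\psi_j(r,o)=\begin{cases}(2r_j-1)\sum_{U\in\mathcal U_j,\ U\subseteq S}b_U,&j\in S,\\0,&j\notin S.\end{cases}$$

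*Proof.* Each term involves at most $d$ coordinates of $a$. In (10) only the term $U=\emptyset$ is nonzero, and it contributes $b_\emptyset$.

Under regime $r$ we have $a_k=X_k$ outside $S$. A term therefore vanishes unless $U\cup\{j\}\subseteq S$. Given $o$, the $X_k$ with $k\in S$ are independent fair coins. Thus $2(r_j-X_j)$ has mean $2r_j-1$, and each factor $2\cdot1\{r_k\ne X_k\}$ has mean $1$. ∎

In particular, take any polynomial $q$ of degree at most $d-1$ and write $q(s)=\sum_{l=0}^{d-1}b_l\binom{s-1}l$. Use $b_U=b_{|U|}$ for every $j$. Then, for every regime and every $o$,
$$\kappa=q(1),\qquad\sum_j\bar\psi_j(r,o)^2=|S|\,q(|S|)^2.\tag{11}$$

## B Identification results

**Proof of Theorem 2.1.** If (1) holds, Lemma A.1 gives $\sum_S\lambda_S\Delta_j(S)=c_{j\emptyset}=\tau_j$.

Suppose the linear system (1) has no solution. By the Fredholm alternative, there are numbers $b_U$, $U\in\mathcal U_j$, with $b_\emptyset=1$ and $\sum_{U\subseteq S}b_U=0$ for every $S\in\mathcal S$ that contains $j$. Take $\psi_j$ from Lemma A.4, set $\psi_k=0$ for the other treatments $k$, and apply Lemma A.2.

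Then $\bar\psi_j=0$ in every regime of every trial in $\mathcal S$. The outcome is binary, so the distribution of the data in these trials does not depend on $\beta$. But $\partial\tau_j/\partial\beta_j=1$. Hence $\tau_j$ is not identified in $\mathcal N_d$, nor in any larger model. ∎

**Proof of Corollary 2.2.** The first equation of (1), together with those for $|U|=1$, says that $\sum_S\lambda_S1_S$ is the $j$th standard basis vector $e_j$. If this holds for every $j$, the indicator vectors of the trials span $\mathbb R^K$. ∎

## C Minimax results

**Proof of Theorem 3.1.** Write $V=V(K,d)$.

*Upper bound.* Give $\mathbb R^K$ the norm $\|v\|=\max_s\sqrt{s/K}\,|v_s|$. Regard the polynomials of degree at most $d-1$ as a subspace, through their values at $1,\dots,K$. By (2), the functional $q\mapsto q(1)$ has norm $\sqrt V$ on this subspace. The Hahn–Banach theorem gives $\lambda\in\mathbb R^K$ such that
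$$\sum_s\lambda_sq(s)=q(1)\ \text{ whenever }\deg q\le d-1,\qquad\sum_s|\lambda_s|\sqrt{K/s}=\sqrt V.$$
Use the size arms with these weights and with $w_s\propto|\lambda_s|\sqrt{K/s}$. The estimator is unbiased by (6). Its variance is at most $V/n$ by (7).

*Lower bound.* Let $q$ attain the maximum in (2). By (11), every design satisfies the hypothesis of Lemma A.3 with $J=K$ and $\kappa^2=V$. Hence $\liminf_n nR_n(\mathcal N_d)\ge V$, and this holds already for the risk averaged over $j$.

When $S=\emptyset$, the functions $\bar\psi_1,\dots,\bar\psi_K$ vanish. All the $P_\beta$ thus share one observational distribution, and revealing it does not affect the bound. ∎

**Proof of Theorem 3.2.** We first show that the $\lambda_\ell$ in (4) are the Lagrange weights. This is a form of the interpolation formula of Riesz (1914).

With $t=\sin^2\varphi$, let $\omega(t)=(1-t)g_d(t)=\cos\varphi\cos m\varphi$. This polynomial has degree $d$, vanishes at $t_1,\dots,t_d$, and has $\omega(0)=1$. The Lagrange weights are therefore $-1/\{t_\ell\,\omega'(t_\ell)\}$. Differentiation gives $\omega'=-(g_d+mf_d)/2$.

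At the nodes, $f_d(t_\ell)=(-1)^{\ell-1}/\sqrt{t_\ell}$. Also $g_d(t_\ell)=0$ for $\ell<d$, while $t_d=1$ and $g_d(1)=(-1)^{d-1}m$. The weights are thus $2(-1)^{\ell-1}/(m\sqrt{t_\ell})$ for $\ell<d$ and $(-1)^{d-1}/m$ for $\ell=d$, in agreement with (4).

Applying the weights to $f_d$ gives $m=m\sum_\ell w_\ell$, so the $w_\ell$ sum to one. The estimator is unbiased by (6), and
$$n\operatorname{Var}(\hat\tau_j)\le\sum_\ell\frac{\lambda_\ell^2}{w_\ell t_\ell}=m^2.$$
Theorem 3.1 now gives $V\le m^2$. The constraint at $s=1$ in (2) gives $V\le K$.

For the lower bound in (5), put
$$\varphi_0=\min\{\arcsin K^{-1/2},\ \pi/(2m)\},\qquad c=K\sin^2\varphi_0\le1,\qquad q(s)=\sqrt c\,f_d(cs/K).\tag{12}$$
By (8), $s\,q(s)^2\le K$ for $s=1,\dots,K$. Moreover $q(1)=\sqrt K\sin m\varphi_0=\sqrt G$. Hence $V\ge G$.

Since $\arcsin x\ge x$, we have $G\ge K\sin^2\min\{x,\pi/2\}$ with $x=m/\sqrt K$. This gives claim 2. Claims 1 and 3 follow because $\sin^2\min\{x,\pi/2\}$ is at least $x^2-x^4/3$ and at least $(4/\pi^2)\min\{1,x^2\}$. ∎

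**The formula in Section 4.** Let $d=2$ and let four divide $K$. The weights that extrapolate from sizes $K/4$ and $K$ to size $1$ are $4(K-1)/(3K)$ and $-(K-4)/(3K)$. The sum in (7) is then $3-4/K$. This equals $\sqrt K\sin(3\arcsin K^{-1/2})=\sqrt{G(K,2)}$.

**Proof of Theorem 3.3.** *Upper bounds.* Draw $Z\in\{0,1\}^K$ independently of the unit. Assign $X\oplus Z$, which reverses the natural value wherever $Z_k=1$. The function
$$F_j(z)=\mathbb E\{(1-2X_j)(2Y_{X\oplus z}-1)\}$$
has order $d$, and $\tau_j=\{F_j(e_j)-F_j(0)\}/2$.

Let the $Z_k$ be independent Bernoulli$(t)$ variables, with $0<t<1$. The statistic
$$\frac{(Z_j-t)(1-2X_j)(2Y-1)}{2t(1-t)}$$
has mean $\frac12\mathbb E\{F_j(Z^{j\leftarrow1})-F_j(Z^{j\leftarrow0})\}$. This is a polynomial in $t$ of degree at most $d-1$, with value $\tau_j$ at zero. The second moment is at most $1/\{4t(1-t)\}$, which equals $1/\sin^2\varphi$ when $t=\sin^2(\varphi/2)$.

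Use the $d$ arms given by $\varphi_\ell=(2\ell-1)\pi/(2d)$, with Lagrange weights. The function $\sin(d\varphi)/\sin\varphi$ is a polynomial of degree $d-1$ in $t$. It equals $d$ at $t=0$ and $(-1)^{\ell-1}/\sin\varphi_\ell$ at the nodes. Hence $\sum_\ell|\lambda_\ell|/\sin\varphi_\ell=d$, and (7) gives the bound $d^2$.

Alternatively, take $Z=0$ with probability $w=1/(1+\sqrt K)$, and each $Z=e_j$ with probability $(1-w)/K$. The inverse-probability estimator of $\{F_j(e_j)-F_j(0)\}/2$ has variance at most
$$\frac1{4n}\Bigl(\frac K{1-w}+\frac1w\Bigr)=\frac{(1+\sqrt K)^2}{4n}.$$

*Lower bound.* Let $X=0$ for all units, so that recording it reveals nothing. With $c$ and $q$ from (12) and $s=\sum_ka_k$, put
$$\psi_j(a)=a_j\,q(s)-(1-a_j)\,g_d(cs/K).$$
This function has order $d$, and $\bar\psi_j=\psi_j$. By (8) and $c\le1$,
$$\sum_j\psi_j(a)^2=s\,q(s)^2+(K-s)g_d(cs/K)^2\le cs\,f_d(cs/K)^2+(K-cs)g_d(cs/K)^2=K.$$
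By (10), $\kappa=\{q(1)+g_d(0)\}/2=(\sqrt G+1)/2$. Apply Lemma A.3 with $J=K$. ∎

## D Sensitivity results

**Proof of Theorem 3.4.** *Upper bound.* The estimator $0$ has risk at most $1$. The size-$1$ arm gives risk at most $K/n$ without any assumption.

For $d=1$, use the rate-$1$ arm with weight $1$. For $d\ge2$, let $T_{d-1}$ be the Chebyshev polynomial of the first kind and put
$$p(t)=T_{d-1}\Bigl(\frac{1+d^{-2}-2t}{1-d^{-2}}\Bigr).$$
Following Hoel and Levine (1964), use the nodes $d^{-2}=t_1<\dots<t_d=1$ at which $p(t_\ell)=(-1)^{\ell-1}$. Their Lagrange weights satisfy
$$\sum_\ell|\lambda_\ell|=p(0)=\cosh\Bigl((d-1)\log\frac{d+1}{d-1}\Bigr)\le\cosh2<3.77 .$$
Since $t_\ell\ge d^{-2}$, (7) bounds the variance by $15d^2/n$.

The bias is a linear functional of $\mu$. It vanishes on $\mu_0$, because the proof of Lemma A.1 applies to any function of order $d$. Every main effect of $\mu-\mu_0$ is at most $\theta$ in absolute value. The absolute bias is therefore at most $(1+\sum_\ell|\lambda_\ell|)\theta\le5\theta$.

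*Lower bound.* Let $X=0$ and let $Y$ be binary. Take functions $\psi_j(a)$ with
$$|\psi_j|\le1,\qquad\psi_j(0)=0,\qquad\psi_j(e_j)=1,\qquad\sum_j\psi_j(a)^2\le J.$$
Under $P_0$ let $\mathbb E(Y_a)=1/2$. Under $P_j$ let $\mathbb E(Y_a)=\{1+\varepsilon\psi_j(a)\}/2$, where $\varepsilon\ge0$ and $\varepsilon^2\le\frac14\min\{1,K/(nJ)\}$.

For any design, the chain rule for Kullback–Leibler divergence gives
$$\mathrm{KL}(P_0\|P_j)=-\tfrac12\,\mathbb E_0\sum_i\log\{1-\varepsilon^2\psi_j(a^{(i)})^2\}\le\tfrac23\varepsilon^2\,\mathbb E_0\sum_i\psi_j(a^{(i)})^2 .$$
Averaging over $j$ shows that some $j$ has divergence at most $1/6$. By Pinsker's inequality, the two laws of the data are then within $0.29$ in total variation. The two values of $\tau_j$ differ by $\varepsilon/2$. Under one of the two populations, the mean squared error is therefore at least $\frac14(\varepsilon/2)^2(1-0.29)\ge\varepsilon^2/24$.

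First take $\psi_j(a)=a_jh_d(\sum_ka_k)$. These populations lie in $\mathcal M_d$. By (9) we may take $J=1+K/d^2$, so $K/J\ge\frac12\min\{K,d^2\}$. This gives
$$R_n(\mathcal M_{d,\theta})\ge\tfrac1{192}\min\{1,K/n,d^2/n\}.$$
Next take $\psi_j(a)=1\{a=e_j\}$, $J=1$ and $\varepsilon^2=\frac14\min\{\theta^2,K/n\}$. These populations lie in $\mathcal M_{d,\theta}$, with $\mu_0=1/2$. This gives
$$R_n(\mathcal M_{d,\theta})\ge\tfrac1{96}\min\{\theta^2,K/n\}.$$
The larger of the two bounds is at least the one claimed. ∎

**Proof of Corollary 3.5.** We may assume $B>0$. For real $\gamma_0$, the function $x\mapsto(1+e^{-\gamma_0-Bx})^{-1}$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}x|\le\pi/(2B)$. This strip contains an ellipse with foci $\pm1$ whose semiaxes sum to some $\rho=\rho(B)>1$. The Chebyshev series truncated at degree $d$ therefore has error at most $2\rho^{-d}/(\rho-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).

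Substitute $x=\sum_k\gamma_k(W)a_k(r,X)/B$ and average over $W$. This approximates $\mu$, with the same error, by a function of order $d$. After a shift by a constant, the population lies in $\mathcal M_{d,\theta}$ with $\theta=\min\{1,4\rho^{-d}/(\rho-1)\}$.

Apply Theorem 3.4 with $d=\lceil\log n/(2\log\rho)\rceil$. If this number exceeds $K$, use the bound $K/n$ instead. ∎

**Proof of Theorem 3.6.** *Upper bound.* Let $Q_l$ be the polynomials orthogonal under counting measure on $\{1,\dots,K\}$, normalized by $Q_l(1)=1$. They are the Hahn polynomials with both parameters zero, in the variable $s-1$. Their squared norms are (Koekoek et al., 2010, §9.5)
$$N_l=\frac{(K+l)!\,(K-1-l)!}{(2l+1)\{(K-1)!\}^2}\ge\frac K{2l+1},\qquad0\le l\le K-1.$$
The weights $\lambda_s=\sum_{l<d}Q_l(s)/N_l$ satisfy $\sum_s\lambda_sq(s)=q(1)$ whenever $\deg q\le d-1$. They also satisfy $\sum_s\lambda_s^2=\sum_{l<d}1/N_l\le d^2/K$. With $w_s=1/(sH_K)$, the estimator (3) is unbiased and
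$$n\operatorname{Var}(\hat\tau_j)\le\sum_s\frac{\lambda_s^2K}{s\,w_s}=KH_K\sum_s\lambda_s^2\le H_Kd^2 .$$
The weights $\lambda_s=1\{s=1\}$ give $H_KK$ instead. The comparison with $V(K,d)$ is claim 3 of Theorem 3.2.

*Lower bound.* Let $u$ range over the powers of two with $1\le u^2\le K$. There are more than $\log_4K$ of them. The polynomial $q_u=h_u^2$ has degree $2u-2$ and $q_u(1)=1$. It is admissible in (11) for $d=2u-1\le K$.

Fix $s\in\{1,\dots,K\}$ and put $y=su^2/K$. By (9), $h_u(s)^2\le\min\{1,2/y\}$, so
$$\frac{u^2}K\,s\,q_u(s)^2\le\min\{y,4/y\}.$$
As $u$ varies, $y$ runs through a geometric sequence with ratio $4$. The right sides therefore sum to at most $16/3$. For $s=0$ the left side is zero.

Now take expectations with $s=|S|$ drawn from the design. For some $u$,
$$\mathbb E\{|S|\,q_u(|S|)^2\}\le J:=\frac{16K}{3u^2\log_4K}.$$
By (11) and Lemma A.3, the lower limit in the theorem is at least $K/J=\frac3{16}u^2\log_4K$ for $d=2u-1$. Finally, $V(K,2u-1)\le(4u-3)^2\le16u^2$. ∎
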